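# The Dependence Threshold for Greedy Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** CART and ID3 grow a tree by repeatedly taking the split that most reduces impurity. For monotone targets and independent features, Blanc, Lange and Tan (2020) showed that this rule competes with the best shallow tree, at a size that does not depend on the number of features. They asked whether the guarantee survives limited dependence. We determine how much dependence it survives, as measured by the Dobrushin coefficient $\alpha$. For binary features, a dimension-free guarantee holds if and only if $\alpha\le 1/2$. For each $\alpha<1/2$, a greedy tree with $\exp(O(D^2/\varepsilon^2))$ leaves has error within $\varepsilon$ of the best depth-$D$ tree, as under independence. Interactions may have any sign, order and graph structure. For each $\alpha>1/2$, there are monotone targets in dimension $d$ for which a constant-depth tree has exponentially small error, while greedy trees with $2^{d/10}$ leaves have error at least $0.49$. The positive result extends to noisy labels, to CART fitted on a sample of size logarithmic in $d$, and to real-valued features when $\alpha\le 1/5$.

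## 1 Introduction

Greedy tree induction is the basis of CART (Breiman et al., 1984), ID3 (Quinlan, 1986) and the ensembles built from them. It judges each feature by its marginal association with the outcome in the current cell. When features are dependent, this association combines the feature's own effect with effects transmitted through other features, and the two can cancel.

Suppose that a label $Y\in\{0,1\}$ is to be predicted from $X\in\mathbb R^d$, and let $f(x)=\mathbb P(Y=1\mid X=x)$. Some restriction on $f$ is needed, since the parity of two independent bits already defeats greedy splitting. Blanc, Lange and Tan (2020) proved that monotonicity suffices under product distributions. They closed by asking for distribution-independent guarantees or, failing that, guarantees "for distributions with limited dependencies between coordinates."

We answer this question with a sharp threshold. The positive part has three stages. We first write $X$ as a function of independent latent variables, and show that a shallow tree can correlate with $f$ only if some latent variable is important. We then transfer this importance to an observed feature. Finally, we compare that feature's conditional importance with the marginal association seen by the algorithm. The first two stages work for all $\alpha<1$. The threshold comes from the third.

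**Example 1 (Independent features).** Let $X$ have independent binary coordinates, and put $\psi_j=\frac12\mathbb E|f(X)-\mathbb E[f(X)\mid X_{-j}]|$. For every tree $T$ of depth $D$ and every monotone $f$,
$$
|\operatorname{Cov}(f,T)|\lesssim D\max_j\psi_j,\qquad |\operatorname{Cov}(f,X_j)|=\psi_j. \tag{1}
$$
The first relation is the OSSS inequality (O'Donnell et al., 2005; see also Jain and Zhang, 2011). Together, the two relations show that whenever a shallow tree predicts well in a cell, some single split makes progress there.

Under dependence, the second relation acquires an indirect term of relative size at most $\alpha+\alpha^2+\cdots=\alpha/(1-\alpha)$. This equals one at $\alpha=1/2$. We show that the whole series can act against all features at once.

### 1.1 Motivating applications

**Example 2 (Risk scoring).** Clinical and credit models often assume that risk increases with each recorded risk factor. Some factors occur together and others tend to exclude one another, so a useful guarantee must allow dependence of both signs.

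**Example 3 (Genetic screening).** A trait may be nearly determined by a short rule involving a few of very many dependent markers. Here the size of the fitted tree should not grow with the number of markers.

### 1.2 Contributions

- **A sharp threshold.** In Section 4, we prove a dimension-free guarantee for impurity-based splitting on binary features with $\alpha\le1/2$, including the endpoint (Theorem 8). No such guarantee holds for any $\alpha>1/2$ (Theorem 10).

- **The rate for independent features.** Below the threshold, the size bound is $\exp(O(D^2/\varepsilon^2))$. For marginals bounded away from zero and one, competing with all trees of size $s$ takes $s^{O(\log s/\varepsilon^2)}$ leaves (Corollary 9).

- **An OSSS inequality with signed dependence.** In Section 3, we extend the first relation in (1) to all $\alpha<1$, with arbitrary marginals and without positive association (Theorem 7).

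- **A finite-sample guarantee.** Empirical CART attains the same accuracy from a sample whose size is logarithmic in $d$. It needs no knowledge of the dependence structure (Corollary 11).

### 1.3 Notation

Write $[d]=\{1,\dots,d\}$. The subvector of $x$ on $S$ is $x_S$, and $x_{-j}$ omits coordinate $j$. The law of $X$ is $\mu$, and the law of $X_j$ is $\pi_j$. We put $P_jg=\mathbb E[g\mid X_{-j}]$. The largest change in $g$ caused by changing coordinate $j$ alone is $\operatorname{osc}_j(g)$, and $\operatorname{osc}(g)$ is the row vector of these numbers. Inequalities between vectors or matrices are entrywise. All functions are measurable.

## 2 Greedy trees and feature dependence

Earlier analyses of greedy trees follow three routes. The first assumes that useful splits exist in the cells encountered (Kearns and Mansour, 1999; Chi et al., 2022). The second allows dependent features but takes the regression function to be additive (Klusowski and Tian, 2024). The third allows interactions in the target but takes the features to be independent (Blanc, Lange and Tan, 2020; Blanc et al., 2022; Soltani Moakhar et al., 2026).

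A separate literature extends tools of Boolean analysis to dependent inputs. Koehler et al. (2024) and Chen, Chen and Zhang (2026) prove Kahn–Kalai–Linial inequalities, which do not take the depth of a tree into account. Chandrasekaran et al. (2026) analyze polynomial regression under high-temperature Ising models. Its output is not a tree, and the exponent of $d$ in its running time grows with the degree. Table 1 compares the results for impurity-based splitting.

| Reference | Features | Condition on the target | Conclusion |
|---|---|---|---|
| Kearns and Mansour (1999) | arbitrary | weak learning by single splits | boosting bound |
| Klusowski and Tian (2024) | arbitrary | additive | consistency |
| Blanc, Lange and Tan (2020) | independent | monotone | size $\exp(\tilde O(D^2/\varepsilon^2))$ |
| Theorem 8 | binary with $\alpha<1/2$, or real with $\alpha\le 1/5$ | monotone | size $\exp(O(D^2/\varepsilon^2))$ |
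| Theorem 8 | binary, $\alpha=1/2$ | monotone | size $\exp(O(D^6/\varepsilon^6))$ |
| Theorem 10 | binary, $\alpha>1/2$ | monotone | size $2^{\Omega(d)}$ can be necessary |

*Table 1. Sizes are those needed to come within $\varepsilon$ of the best tree of depth $D$.*

### 2.1 Impurity-based splitting

A *split* is a function $\mathbb 1\{x_j\ge\theta\}$ or $\mathbb 1\{x_j>\theta\}$. A tree $T$ has splits at its internal nodes and labels in $\{0,1\}$ at its leaves. Let $\operatorname{err}(T)=\mathbb P(T(X)\ne Y)$, and let $\operatorname{opt}_D$ be the infimum of this error over trees of depth at most $D$.

An *impurity* is a function $\mathcal I:[0,1]\to[0,1]$ for which $\mathcal I(m)+m^2$ is concave. Examples are the Gini index $4m(1-m)$, the binary entropy and $2\sqrt{m(1-m)}$. The impurity of a partition into cells $Q$ is
$$
\sum_Q\mu(Q)\,\mathcal I(\mathbb E[Y\mid X\in Q]),
$$
where null cells contribute zero. The *gain* of splitting a cell is the resulting decrease in this sum.

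The greedy algorithm starts with one cell. At each step, it chooses a cell and a split whose gain is within a tolerance $\xi\ge0$ of the supremum over all such choices. We write $T_t$ for its tree with $t$ leaves, each given its more likely label. The case $\xi=0$ is the algorithm of Blanc, Lange and Tan (2020).

### 2.2 The Dobrushin coefficient

Let $\mu$ have density $e^H$ with respect to a product probability measure $\nu$ on $\Omega=\prod_j\Omega_j$. Here the sets $\Omega_j\subseteq\mathbb R$ are Borel and $H$ is bounded. No result depends on the value of this bound. Conditional laws are always the versions given by this density. For $i\ne j$, define
$$
\Delta_{ij}=\sup_{x,a,b}\bigl|H(x)-H(x^{i\to a})-H(x^{j\to b})+H(x^{i\to a,\,j\to b})\bigr|,\qquad A_{ij}=\tanh(\Delta_{ij}/4),
$$
where $x^{i\to a}$ replaces $x_i$ by $a$. Set $\Delta_{ii}=A_{ii}=0$.

**Assumption 1 (Dependence).** The Dobrushin coefficient $\max_i\sum_jA_{ij}$ is at most $\alpha<1$.

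**Assumption 2 (Monotonicity).** In each coordinate, $f$ is nondecreasing or nonincreasing.

The coefficient vanishes for product densities. For an Ising model with couplings $J_{ij}$, it is the usual quantity $\max_i\sum_j\tanh|J_{ij}|$, whatever the external fields. In general, $A_{ij}$ bounds the total-variation influence of Dobrushin (1970), and $\Delta_{ij}$ is a multiple of the log-influence of Dagan et al. (2019). Conditioning on a cell, or on the values of some features, cannot increase $\Delta$. Both assumptions therefore hold in every cell of positive probability.

We will use
$$
G=(I-A)^{-1},\qquad W=\Delta G,\qquad w=\frac{4\operatorname{artanh}\alpha}{1-\alpha},\qquad K=e^w. \tag{2}
$$
The matrix $G=\sum_{m\ge0}A^m$ is symmetric and nonnegative, with row sums at most $1/(1-\alpha)$. Since $\operatorname{artanh}$ is superadditive, the row and column sums of $W$ are at most $w$.

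### 2.3 Properties of conditional and marginal importance

For $f:\Omega\to[0,1]$, define the conditional importances
$$
\psi_j=\tfrac12\mathbb E|f-P_jf|,\qquad \psi=(\psi_1,\dots,\psi_d)^\top,\qquad \tau=\max_j\psi_j.
$$
When $f$ is Boolean, $\psi_j=\mathbb E\operatorname{Var}(f\mid X_{-j})$. This is leave-one-covariate-out importance (Lei et al., 2018) in its population form under squared loss.

The first lemma collects versions of the estimates of Dobrushin (1970) and Föllmer (1982).

**Lemma 1 (Comparison estimates).** Under Assumption 1, for every bounded $g$ and every $S\subseteq[d]$,
$$
\operatorname{osc}(\mathbb E[g\mid X_S])\le\operatorname{osc}(g)\,G,\qquad |\operatorname{Cov}(f,g)|\le\operatorname{osc}(g)\,G\psi .
$$

The next two results locate the point at which conditional importance can become invisible to single splits.

**Lemma 2 (Existence of a correlated split).** Under Assumptions 1 and 2, some split $g$ satisfies $|\operatorname{Cov}(f,g)|\ge\chi(\tau)$, where
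$$
\chi(\tau)=
\begin{cases}
\max\{(1-2\alpha)\tau,\ \tau^3/2\},&\text{for binary features and }\alpha\le1/2,\\
\tau/20,&\text{for real-valued features and }\alpha\le1/5.
\end{cases}
$$

**Proposition 3 (Complete cancellation).** For every $\alpha>1/2$, there are an integer $m$, a law on $\{0,1\}^m$ with Dobrushin coefficient at most $\alpha$, and a nondecreasing Boolean function $f_0$ such that
$$
|\mathbb Ef_0-\tfrac12|\le0.001,\qquad |\mathbb EX_j-\tfrac12|\le0.001,\qquad \operatorname{Cov}(f_0,X_j)=0\quad\text{for all }j.
$$

The construction divides the features into blocks. The target counts the blocks that consist entirely of ones. The blocks interact through a statistic that equals the centered block sum on typical blocks, but is close to its negative on an all-ones block. Such a block thus pushes the other features down, and the interaction among typical blocks amplifies the push.

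## 3 Decision trees have important features

Duminil-Copin, Raoufi and Tassion (2019) extended the OSSS inequality to monotonic measures, using sequential sampling and a hybrid argument. Hutchcroft (2020) gave a two-function form. Their proofs rely on a monotone coupling, which is unavailable when interactions have both signs. Van den Berg and Don (2022) treat the particular case of uniform subsets of a fixed size.

We also sample sequentially and use hybrids, but bound the spread of disagreements directly. Computing importance in independent latent coordinates and transferring it to the observed features is the scheme of Du, Roeder and Wasserman (2025). There the transfer defines a score. Here it is an inequality between latent and conditional importance.

### 3.1 Latent representation

For $k\notin S$, let $r_k(\cdot\mid x_S)$ be the density of $X_k$ given $X_S=x_S$, with respect to $\pi_k$.

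**Lemma 4 (Stability of conditional densities).** Under Assumption 1, $1/K\le r_k(\cdot\mid x_S)\le K$. Moreover, for $j\notin S\cup\{k\}$,
$$
\|r_k(\cdot\mid x_{S\cup\{j\}})-r_k(\cdot\mid x_S)\|_\infty\le KW_{kj}.
$$

Let $Z_1,\dots,Z_d$ be independent, where $Z_k$ is an infinite i.i.d. sequence of pairs $(a_m,u_m)$ with law $\pi_k\otimes\operatorname{Unif}[0,K]$. We call this the *reference law*. For a density $r\le K$, let $\operatorname{sel}(Z_k;r)$ be the first $a_m$ for which $u_m\le r(a_m)$. It has density $r$. Using the same $Z_k$ for different densities is correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007).

Fix an order $\prec$ on $[d]$. The decoder $\Phi(Z)=x$ generates coordinates in this order by
$$
x_k=\operatorname{sel}\bigl(Z_k;\,r_k(\cdot\mid x_{\{j:\,j\prec k\}})\bigr).
$$
As in the construction of Rosenblatt (1952), $\Phi(Z)\sim\mu$. Let $h_k(a)$ be the value of $f$ at the output when coordinate $k$ is forced to equal $a$, and later coordinates are decoded using that value. It depends only on $a$ and $Z_{-k}$. The *latent importance* of coordinate $k$ is
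$$
\Lambda_k=\mathbb E\iint|h_k(a)-h_k(b)|\,\pi_k(da)\,\pi_k(db).
$$

Let $\delta_i$ be the probability that $T$ tests feature $i$ on input $X$. The function $T\circ\Phi$ need not be a shallow tree in $Z$, so the OSSS inequality for product measures does not apply to it usefully. The following bound nevertheless holds.

**Lemma 5 (Latent covariance bound).** Under Assumption 1, for every order,
$$
|\operatorname{Cov}(f,T)|\le4K^6\sum_i\delta_i\Bigl(\Lambda_i+\sum_kW_{ki}\Lambda_k\Bigr).
$$

### 3.2 Transfer to the observed features

A latent coordinate affects $f$ through its own feature and through features decoded later.

**Lemma 6 (Transfer of importance).** Under Assumption 1, for every order,
$$
\Lambda_k\le4K^2\psi_k+8K^7\sum_{l\succ k}W_{lk}\Lambda_l .
$$

For a fixed order, this recursion need not contract. In a uniformly random order, however, a given chain of $m$ steps is increasing with probability $1/(m+1)!$, which overcomes any constant loss per step. Nguyen and Onak (2008) use this observation for local algorithms. Anari, Gao and Rubinstein (2024) combine random orders with correlated sampling to sample in parallel.

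**Theorem 7 (OSSS inequality under Dobrushin's condition).** Under Assumption 1, every $f:\Omega\to[0,1]$ and every tree $T$ satisfy
$$
|\operatorname{Cov}(f,T)|\le16K^8\,\delta^\top(I+W^\top)\exp(8K^7W^\top)\,\psi\le C_\alpha\,\tau\sum_i\delta_i,
$$
where $C_\alpha=16K^8(1+w)\exp(8K^7w)$.

The sum $\sum_i\delta_i$ is at most the expected depth of $T$. No monotonicity is required of $f$ or $\mu$.

## 4 Guarantees for greedy trees

### 4.1 At and below the threshold

Theorem 7 and Lemma 2 replace the two relations in (1). Combined with the potential argument of Kearns and Mansour (1999) and Blanc, Lange and Tan (2020), they give the positive half of the main result.

**Theorem 8 (Dimension-free guarantee).** There is a universal constant $C\ge1$ with the following property. Suppose Assumptions 1 and 2 hold, let $D\ge1$ and $\varepsilon\in(0,1)$, and set
$$
L=
\begin{cases}
C\min\Bigl\{\dfrac{D^2}{(1-2\alpha)^2\varepsilon^2},\ \dfrac{D^6}{\varepsilon^6}\Bigr\},&\text{for binary features and }\alpha\le1/2,\\[2mm]
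CD^2/\varepsilon^2,&\text{for real-valued features and }\alpha\le1/5.
\end{cases}
$$
If $t\ge e^L$ and $\xi\le1/(Lt)$, then for every impurity,
$$
\operatorname{err}(T_t)\le\operatorname{opt}_D+\varepsilon .
$$

The target itself need not be a small tree, and the comparison trees need not be monotone. For nondegenerate binary features, depth can be replaced by size.

**Corollary 9 (Comparison with trees of size $s$).** Suppose Assumptions 1 and 2 hold for binary features, with $\alpha<1/2$ and $b\le\mathbb EX_j\le1-b$ for all $j$, where $b>0$. Let $\xi=0$. There is a constant $C_{\alpha,b}$ such that, for $s\ge2$ and $t\ge s^{C_{\alpha,b}\log s/\varepsilon^2}$, every tree $T$ with at most $s$ leaves satisfies $\operatorname{err}(T_t)\le\operatorname{err}(T)+\varepsilon$.

The dependence on $s$ is nearly optimal. Blanc, Lange and Tan (2020, Theorem 3) prove a lower bound of $s^{\tilde\Omega(\log s)}$ already for the uniform distribution.

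### 4.2 Above the threshold

**Theorem 10 (Exponential failure).** For every $\alpha>1/2$, there is a depth $D$ such that the following holds for all sufficiently large $d$. There are a law on $\{0,1\}^d$, with Dobrushin coefficient at most $\alpha$ and marginals in $[0.49,0.51]$, and a nondecreasing Boolean target $Y=f(X)$, for which
$$
\operatorname{opt}_D\le e^{-d/10},\qquad \operatorname{err}(T_t)\ge0.49\quad\text{for all }t\le2^{d/10}.
$$
Here $\xi=0$, and the impurity and the tie-breaking rule are arbitrary.

Thus, over binary laws with coefficient at most $\alpha$, a number of leaves depending only on $(\alpha,D,\varepsilon)$ suffices exactly when $\alpha\le1/2$.

### 4.3 Finite samples

*Empirical CART* runs the greedy algorithm with the Gini index and $\xi=0$ on the empirical law of $n$ independent observations. It labels leaves by empirical majority.

**Corollary 11 (Sample complexity).** In the setting of Theorem 8, let $t=\lceil e^L\rceil$ and $\beta\in(0,1)$. There is a universal constant $C'$ such that, if $n\ge C't^6\log(2d/\beta)$, then empirical CART with $t$ leaves has error at most $\operatorname{opt}_D+2\varepsilon$ with probability at least $1-\beta$.

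For fixed $D$ and $\varepsilon$, the running time is therefore nearly linear in $d$.

## 5 Discussion

Dependence could obstruct a greedy tree in two ways. It could leave no single feature conditionally important, or it could hide the important features from marginal comparisons. Theorem 7 excludes the first obstruction for all $\alpha<1$. The second appears as soon as $\alpha>1/2$, well inside the range in which Dobrushin's condition holds.

Some quantitative questions are not resolved here. For real-valued features, our results place the threshold between $1/5$ and $1/2$. The law in Proposition 3 has interactions of high order, so the threshold within pairwise models may be larger. We do not know whether the exponent $6$ at the endpoint is optimal, and the constant in Theorem 7 is very large. Finally, Theorem 10 concerns the algorithm with exact gains.

## Appendix

**Outline.**

| Appendix | Content |
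|---|---|
| A | Proofs of Lemmas 1 and 2 and Proposition 3 |
| B | A supporting lemma, and proofs of Lemmas 4–6 and Theorem 7 |
| C | Proofs of Theorems 8 and 10 and Corollaries 9 and 11 |

## A Proofs for Section 2

### A.1 Proof of Lemma 1

**Step 1: One update.** Suppose a likelihood ratio $\ell$ has mean one and takes values in $[m,me^u]$, with $u>0$. By convexity,
$$
\mathbb E(\ell-1)_+\le\frac{(me^u-1)(1-m)}{m(e^u-1)}\le\frac{(e^{u/2}-1)^2}{e^u-1}=\tanh(u/4).
$$
Hence changing $x_j$ changes the law of $X_i$ given $x_{-i}$ by at most $A_{ij}$ in total variation. It follows that $\operatorname{osc}_j(P_ig)\le\operatorname{osc}_j(g)+A_{ij}\operatorname{osc}_i(g)$ for $j\ne i$. Also $\operatorname{osc}_i(P_ig)=0$. With $e_i$ the $i$th basis vector, these bounds read
$$
\operatorname{osc}(P_ig)\le\operatorname{osc}(g)-\operatorname{osc}_i(g)\,e_i^\top(I-A). \tag{3}
$$

**Step 2: Conditional expectations.** The case $S=[d]$ follows from $G\ge I$. Otherwise, let $\bar P$ be the average of $P_i$ over $i\notin S$. By (3), each application of $\bar P$ multiplies $\sum_{j\notin S}\operatorname{osc}_j$ by at most $1-(1-\alpha)/|S^c|$. It also preserves the conditional mean given $X_S$. Thus $\bar P^mg\to\mathbb E[g\mid X_S]$ uniformly.

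Multiplying (3) by $G$ gives $\operatorname{osc}(P_ig)G\le\operatorname{osc}(g)G$. Therefore
$$
\operatorname{osc}(\bar P^mg)\le\operatorname{osc}(\bar P^mg)G\le\operatorname{osc}(g)G,
$$
and the first claim follows in the limit.

**Step 3: Covariances.** Take $S=\emptyset$. Telescoping and self-adjointness give
$$
\operatorname{Cov}(f,g)=\frac1d\sum_{m\ge0}\sum_j\mathbb E[(f-P_jf)\,\bar P^mg].
$$
In each summand, subtract from $\bar P^mg$ the midpoint of its range in coordinate $j$. This leaves the summand unchanged and bounds its absolute value by $\psi_j\operatorname{osc}_j(\bar P^mg)$. By (3), $\operatorname{osc}(\bar P^mg)\le\operatorname{osc}(g)\{I-(I-A)/d\}^m$. These matrix powers sum to $dG$, which proves the second claim. ∎

### A.2 Proof of Lemma 2

Assume $\tau>0$ and choose $i$ with $\psi_i=\tau$. After reflecting coordinates, we may take $f$ to be nondecreasing. Binary features are coded as $0$ and $1$.

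**Step 1: Binary features.** Let $p=P_iX_i$, and let $f^0\le f^1$ be the restrictions of $f$ to $x_i=0$ and $x_i=1$. Both $\psi_i$ and $\mathbb E[f(X_i-p)]$ equal $\mathbb E[p(1-p)(f^1-f^0)]$. Hence
$$
\operatorname{Cov}(f,X_i)=\tau+\operatorname{Cov}(f,p). \tag{4}
$$
Since $\operatorname{osc}_j(p)\le A_{ij}$, Lemma 1 gives $|\operatorname{Cov}(f,p)|\le\alpha\tau/(1-\alpha)$. For $\alpha\le 1/2$, this yields $\operatorname{Cov}(f,X_i)\ge(1-2\alpha)\tau$.

**Step 2: A bound on $\|\psi\|_2$.** Put $U_j=X_j-P_jX_j$. As in Step 1, $\psi_j=\mathbb E[(f-\frac12)U_j]$. We have $\mathbb EU_j^2\le1/4$, and for $j\ne k$,
$$
|\mathbb EU_jU_k|=|\mathbb E\operatorname{Cov}(U_j,X_k\mid X_{-k})|\le A_{jk}/4 .
$$
By Cauchy–Schwarz,
$$
\|\psi\|_2^2=\mathbb E\Bigl[(f-\tfrac12)\sum_j\psi_jU_j\Bigr]\le\tfrac14\sqrt{1+\alpha}\,\|\psi\|_2 .
$$
In particular, $\|\psi\|_2\le1/2$.

**Step 3: The endpoint.** We improve Step 1 by conditioning on $X_i$. Since $X_i$ is binary and $\operatorname{Cov}(p,X_i)=\operatorname{Var}p$,
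$$
\operatorname{Cov}(f,p)=\mathbb E\operatorname{Cov}(f,p\mid X_i)+\lambda\operatorname{Cov}(f,X_i),\qquad \lambda=\frac{\operatorname{Var}p}{\operatorname{Var}X_i}\in[0,1].
$$
Let $a$ be row $i$ of $A$, and let $A'$ be $A$ with row and column $i$ set to zero. By symmetry, row $j$ of $A'$ sums to at most $1/2-a_j$. Apply Lemma 1 given $X_i$. For $j\neq i$, the conditional importances given $X_i$ average to $\psi_j$, so
$$
\begin{aligned}
|\mathbb E\operatorname{Cov}(f,p\mid X_i)|&\le a(I-A')^{-1}\psi=a\psi+aA'(I-A')^{-1}\psi\\
&\le a\psi+2\tau\sum_ja_j(\tfrac12-a_j)\le a\psi+\tfrac\tau2-2\tau\|a\|_2^2 .
\end{aligned}
$$
Together with (4), this gives
$$
|\operatorname{Cov}(f,X_i)|\ge(1-\lambda)\operatorname{Cov}(f,X_i)\ge\tfrac\tau2-a\psi+2\tau\|a\|_2^2 .
$$
If $\|a\|_2\ge\tau/2$, the right side is at least $\tau^3/2$, because $a\psi\le\tau/2$. Otherwise, Step 2 gives $a\psi\le\tau/4$. The right side is then at least $\tau/4\ge\tau^3/2$, since $\tau\le1/2$.

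**Step 4: Real-valued features.** Let $\theta$ be a median of $X_i$. Choose a convex combination $g$ of $\mathbb 1\{x_i>\theta\}$ and $\mathbb 1\{x_i\ge\theta\}$ with mean $1/2$, and put $p=P_ig$. Then $\operatorname{osc}_j(p)\le A_{ij}$, so $|p-\frac12|\le\alpha$.

Fix $x_{-i}$, and let $B\subseteq\Omega_i$ be an upper set with conditional probability $u$. Either $g=1$ on $B$, or $g=0$ outside $B$. The conditional covariance of $\mathbb 1_B$ and $g$ is $u(1-p)$ in the first case and $(1-u)p$ in the second. Both are at least $(\frac12-\alpha)u(1-u)$, and $u(1-u)$ is half the conditional mean absolute deviation of $\mathbb 1_B$.

Write $f=\int_0^1\mathbb 1\{f>v\}\,dv$. The triangle inequality gives $\mathbb E\operatorname{Cov}(f,g\mid X_{-i})\ge(\frac12-\alpha)\tau$. Bounding $\operatorname{Cov}(f,p)$ by Lemma 1, we obtain for $\alpha\le1/5$
$$
\operatorname{Cov}(f,g)\ge\Bigl(\frac12-\alpha-\frac{\alpha}{1-\alpha}\Bigr)\tau\ge\frac{\tau}{20}.
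$$
One of the two splits forming $g$ satisfies the same bound. ∎

### A.3 Proof of Proposition 3

Fix $\theta_*$ with $1/2<\theta_*<\min\{\alpha,1\}$.

**Step 1: One block.** For $y$ uniform on $\{0,1\}^k$, define
$$
b_1=\prod_jy_j-2^{-k},\qquad b_2=k^{-1/2}\sum_j(2y_j-1),\qquad b_3=b_2-2(b_2-k^{1/4})_+-c_k,
$$
where $c_k$ makes $b_3$ centered. Flipping one bit changes $b_3$ by at most $2/\sqrt k$. Let $\Sigma$ be the covariance matrix of $(b_1,b_2,b_3)$.

Since $\mathbb E(b_2-k^{1/4})_+^2\le\mathbb Eb_2^4/\sqrt k\le3/\sqrt k$, we have $c_k\to0$, $\Sigma_{23}\to1$ and $\Sigma_{33}\to1$ as $k\to\infty$. Evaluation at the all-ones block gives
$$
\Sigma_{12}=2^{-k}\sqrt k,\qquad \Sigma_{13}=2^{-k}(-\sqrt k+2k^{1/4}-c_k).
$$
Consequently,
$$
\Gamma:=\Sigma_{12}+\frac{\theta_*\Sigma_{13}\Sigma_{23}}{1-\theta_*\Sigma_{33}}
=2^{-k}\sqrt k\Bigl(1-\frac{\theta_*}{1-\theta_*}+o(1)\Bigr).
$$
Fix $k$ so large that $\theta_*\Sigma_{33}<1$ and $\Gamma<0$.

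**Step 2: A Gaussian calculation.** Let $B\sim\mathcal N_3(0,\Sigma)$. Reweighting its law by $\exp(\theta_*B_3^2/2)$ gives a centered Gaussian law under which $\operatorname{Cov}(B_1,B_2)=\Gamma$. For any centered Gaussian pair with $\operatorname{Var}B_1>0$,
$$
\operatorname{Cov}(\mathbb 1\{B_1\ge0\},B_2)=\frac{\operatorname{Cov}(B_1,B_2)}{\sqrt{2\pi\operatorname{Var}B_1}}.
$$
Let $\Psi_R(v)=v^2/2$ for $|v|\le R$, and $\Psi_R(v)=R|v|-R^2/2$ otherwise. Let $c(\theta)$ be the covariance of $\mathbb 1\{B_1\ge0\}$ and $B_2$ after reweighting by $\exp\{\theta\Psi_R(B_3)\}$. Then $c(0)>0$. By dominated convergence, we can fix $R$ so large that $c(\theta_*)<0$.

**Step 3: Many blocks.** Take $N$ blocks $y^{(1)},\dots,y^{(N)}$, and define
$$
B^N_l=N^{-1/2}\sum_{v=1}^Nb_l(y^{(v)}),\qquad f_0=\mathbb 1\{B_1^N\ge0\},\qquad \mu_{N,\theta}\propto\exp\{\theta\Psi_R(B_3^N)\}.
$$
The function $f_0$ is nondecreasing. Under the uniform law, $B^N$ converges in distribution to $B$. The weights are at most $\exp(R|B_3^N|)$, and Hoeffding's inequality bounds all exponential moments of $B^N$ uniformly in $N$. Hence, whenever $\theta_N\to\theta$ in $[0,\theta_*]$, the means of $f_0$, $B_2^N$ and $f_0B_2^N$ under $\mu_{N,\theta_N}$ converge to their reweighted Gaussian counterparts.

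For large $N$, the covariance of $f_0$ and $B_2^N$ is therefore positive at $\theta=0$ and negative at $\theta=\theta_*$. By continuity, it vanishes at some $\theta_N\in(0,\theta_*)$. Permutations of blocks and permutations within blocks preserve $f_0$ and $\mu_{N,\theta_N}$, and they act transitively on the bits. All the covariances $\operatorname{Cov}(f_0,X_j)$ are thus equal, so all are zero.

Each reweighted Gaussian law is symmetric under $B\mapsto-B$ and gives no mass to $\{B_1=0\}$. Passing to convergent subsequences of $\theta_N$ shows that $\mathbb Ef_0\to1/2$.

**Step 4: The Dobrushin coefficient.** A bit flip changes $B_3^N$ by at most $2/\sqrt{Nk}$. For bits in different blocks, the two changes add. Since $\Psi_R'$ is $1$-Lipschitz, such pairs have $\Delta_{ij}\le4\theta_*/(Nk)$. Since $\Psi_R$ is $R$-Lipschitz, pairs in the same block have $\Delta_{ij}\le4R/\sqrt{Nk}$. Therefore
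$$
\max_i\sum_jA_{ij}\le\theta_*+R\sqrt{k/N}\le\alpha
$$
for large $N$. Finally, one flip changes the log density by at most $2R/\sqrt{Nk}$, so all marginals tend to $1/2$. Take $N$ large and $m=Nk$. ∎

## B Proofs for Section 3

In B.3 and B.4, coordinates are relabeled so that the order is $1\prec\dots\prec d$.

### B.1 A supporting lemma

**Lemma B.1 (Correlated sampling).** Let $r,r',\tilde r$ be densities with respect to $\pi_k$, with values in $[1/K,K]$. Given $\operatorname{sel}(Z_k;r)=a$, the law of $\operatorname{sel}(Z_k;\tilde r)$ is a multiple of the point mass at $a$ plus $q_{r,\tilde r}(a,b)\,\pi_k(db)$, where
$$
q_{r,\tilde r}(a,b)=\frac{\{1-\tilde r(a)/r(a)\}_+\,\tilde r(b)+\{\tilde r(b)-r(b)\}_+}{\int\max(r,\tilde r)\,d\pi_k}.
$$
Moreover,
$$
0\le q_{r,\tilde r}\le2K,\qquad |q_{r,\tilde r}-q_{r',\tilde r}|\le4K^4\|r-r'\|_\infty,\qquad q_{r,\tilde r}\le4K^4\|r-\tilde r\|_\infty .
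$$

*Proof.* Let $J$ be the denominator, and consider the first pair accepted by at least one of the two rules. If both accept it, the outputs agree. It has value $a$ and is accepted only by $r$ with density $(r-\tilde r)_+(a)/J$. In that case, the other output is an independent draw from $\tilde r$. Adding the symmetric case and dividing by $r(a)$ gives the formula.

The numerator is at most $2K$ and is $(K^4+1)$-Lipschitz in $r$ for the supremum norm. The denominator is at least one and is $1$-Lipschitz. Since $K^4+1+2K\le4K^4$, the first two bounds follow. The third follows from the second and $q_{\tilde r,\tilde r}=0$. ∎

### B.2 Proof of Lemma 4

Fix a set $S\not\ni k$ and values $a,a'\in\Omega_k$. Write $z=x_S$, and let $y$ collect the coordinates outside $S\cup\{k\}$. Put
$$
u=H(a',\cdot)-H(a,\cdot),\qquad H_v=(1-v)H(a,\cdot)+vH(a',\cdot),\quad 0\le v\le1.
$$
Then $\operatorname{osc}_l(u)\le\Delta_{kl}$, and the mixed differences of $H_v$ are bounded by $\Delta$. Let $\mathbb E_v$ denote expectation under the density proportional to $e^{H_v}$. Differentiating in $v$ gives
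$$
\log\frac{\int e^{H(a',y,z)}\nu(dy)}{\int e^{H(a,y,z)}\nu(dy)}=\int_0^1\mathbb E_v[u\mid z]\,dv .
$$
By Lemma 1, the right side has oscillation at most $(\Delta G)_{kj}=W_{kj}$ in $z_j$.

Thus, if $z$ and $z'$ differ only at $j$, the function $\log r_k(\cdot\mid z)-\log r_k(\cdot\mid z')$ has oscillation at most $W_{kj}$. Both densities integrate to one, so its absolute value is also at most $W_{kj}$.

For arbitrary $z,z'$, the ratio of the two densities therefore lies in $[e^{-w},e^w]$. Averaging $r_k(\cdot\mid z')$ over the law of $X_S$ gives the constant one, which proves the first claim. Changing coordinate $j$ then changes the density by at most $KW_{kj}$. Applying this with $S\cup\{j\}$ in place of $S$, and averaging over $x_j$ given $x_S$, proves the second. ∎

### B.3 Proof of Lemma 5

**Step 1: Information seen by the tree.** Let $V_t$ be the set of the first $t$ distinct features tested on input $X$, or all tested features if there are fewer. Let $\mathcal F_t$ be generated by $(V_t,X_{V_t})$. The event $\{V_t=V\}$ is determined by $X_V$. Hence, given $\mathcal F_t$, the law of $X$ is $\mu$ conditioned on its values in $V_t$. Also, $V_{t+1}$ is $\mathcal F_t$-measurable, and $T(X)$ is $\mathcal F_d$-measurable.

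**Step 2: Encodings.** Given $X$ and a set $V$, we *encode coordinate $l$ relative to $V$* as follows, with fresh randomness for each coordinate. If $l\in V$, draw $Z_l$ from its reference law. If $l\notin V$, draw it from its reference law conditioned on
$$
\operatorname{sel}\bigl(Z_l;\,r_l(\cdot\mid X_{V\cup[l-1]})\bigr)=X_l .
$$
When $V=V_t$, the density in this display is the conditional density of $X_l$ given $(\mathcal F_t,X_{[l-1]})$. In either case, therefore, $Z_l$ has its reference law given $(\mathcal F_t,X_{[l-1]})$. This remains true if we also condition on variables generated from $(\mathcal F_t,X_{[l-1]})$ and independent randomness.

For $0\le k\le d$, form $Z^{t,k}$ by encoding coordinates $l\le k$ relative to $V_t$, and coordinates $l>k$ relative to $V_{t+1}$. Put
$$
m_{t,k}=\mathbb E\bigl[T(X)\,f(\Phi(Z^{t,k}))\bigr].
$$
By construction, $m_{t,0}=m_{t+1,d}$. Since $V_0=\emptyset$, we have $\Phi(Z^{0,d})=X$, so $m_{0,d}=\mathbb E[Tf]$. Applying the preceding paragraph one coordinate at a time shows that $Z^{d,d}$ has the reference law given $\mathcal F_d$. Thus $m_{d,d}=\mathbb ET\,\mathbb Ef$, and
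$$
\operatorname{Cov}(f,T)=\sum_{t=0}^{d-1}\sum_{k=1}^d(m_{t,k}-m_{t,k-1}). \tag{5}
$$

**Step 3: The shared coordinates.** Fix $t$ and $k$, and condition on $\mathcal F_t$. If $V_{t+1}=V_t$, the contribution to (5) is zero. Otherwise write $V_t=V$ and $V_{t+1}=V\cup\{i\}$. Construct $Z^{t,k}$ and $Z^{t,k-1}$ with common coordinates $Z_{-k}$. Step 2 gives three facts:

1. The vector $Z_{[k-1]}$ has its reference law.
2. Given $(X_{[k-1]},Z_{[k-1]})$, a coordinate $X_k$ with $k\notin V$ has density $r_k(\cdot\mid X_{V\cup[k-1]})\le K$.
3. The vector $(Z_l)_{l>k}$ has its reference law given $(X_i,X_{[k]},Z_{[k-1]})$.

Thus $Z_{-k}$ has its reference law, and for $k\notin V$ the density of $X_k$ given $Z_{-k}$ is at most $K$. It follows that
$$
\mathbb E\Bigl[\int|h_k(b)-h_k(X_k)|\,\pi_k(db)\Bigm|\mathcal F_t\Bigr]\le K\Lambda_k,\qquad k\notin V. \tag{6}
$$

**Step 4: The changed coordinate.** If $k\in V$, the two encodings of coordinate $k$ have the same law. Let $k\notin V$, and let $\tilde r$ be the density that $\Phi$ uses at coordinate $k$. It depends only on $Z_{[k-1]}$. By Lemma B.1, each encoding gives
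$$
\mathbb E[f(\Phi(Z))\mid X,Z_{-k}]=h_k(X_k)+\int\{h_k(b)-h_k(X_k)\}\,q(X_k,b)\,\pi_k(db)
$$
for a suitable kernel $q$. Relative to $V$, the kernel is $q_{r,\tilde r}$, with $r=r_k(\cdot\mid X_{V\cup[k-1]})$. Relative to $V\cup\{i\}$, there are two cases.

- If $k=i$, the kernel is $q(a,b)=\tilde r(b)$. The two kernels differ by at most $2K$.
- If $k\ne i$, the kernel is $q_{r',\tilde r}$, with $r'=r_k(\cdot\mid X_{V\cup\{i\}\cup[k-1]})$. By Lemmas 4 and B.1, the two kernels differ by at most $4K^5W_{ki}$.

By (6) and $0\le T\le1$, the conditional contribution of step $t$ to (5) has absolute value at most $4K^6(\Lambda_i+\sum_kW_{ki}\Lambda_k)$. Finally, $\sum_t\mathbb P(V_{t+1}\setminus V_t=\{i\})=\delta_i$. ∎

### B.4 Proof of Lemma 6

**Step 1: Intermediate importances.** For $x,x'\in\prod_{j\le m}\Omega_j$, complete both prefixes by running the decoder with the same $Z_{m+1},\dots,Z_d$. Let $\rho_m(x,x')$ be the expected absolute difference between the two resulting values of $f$. This is a pseudometric. For $m\ge k$, define
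$$
\Lambda_{k,m}=\mathbb E\iint\rho_m\bigl((X_{[m]\setminus k},a),(X_{[m]\setminus k},b)\bigr)\,\pi_k(da)\,\pi_k(db),
$$
where $X\sim\mu$ and $a,b$ occupy coordinate $k$. Then $\Lambda_{k,k}=\Lambda_k$.

Let $X'$ be obtained from $X$ by resampling $X_k$ given $X_{-k}$. Since $r_k\ge1/K$,
$$
\Lambda_{k,d}\le K^2\,\mathbb E|f(X)-f(X')|\le2K^2\,\mathbb E|f-P_kf|=4K^2\psi_k . \tag{7}
$$

**Step 2: Decoding one more coordinate.** Let $l=m+1\le d$ and $x=X_{[m]\setminus k}$. Define
$$
c_a=\operatorname{sel}\bigl(Z_l;r_l(\cdot\mid x,a)\bigr),\qquad c=\operatorname{sel}\bigl(Z_l;r_l(\cdot\mid x)\bigr).
$$
The density used for $c$ does not condition on coordinate $k$. By the triangle inequality,
$$
\begin{aligned}
\rho_m\bigl((x,a),(x,b)\bigr)&=\mathbb E_{Z_l}\,\rho_l\bigl((x,a,c_a),(x,b,c_b)\bigr)\\
&\le\mathbb E_{Z_l}\,\rho_l\bigl((x,a,c),(x,b,c)\bigr)+\mathbb E_{Z_l}\,\rho_l\bigl((x,a,c_a),(x,a,c)\bigr)\\
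&\qquad+\mathbb E_{Z_l}\,\rho_l\bigl((x,b,c_b),(x,b,c)\bigr).
\end{aligned}
$$
The pair $(x,c)$ has the law of $X_{[l]\setminus k}$, independently of $(a,b)$. The first term therefore averages to exactly $\Lambda_{k,l}$.

By Lemmas 4 and B.1, the off-diagonal part of the law of $(c_a,c)$ is at most $4K^6W_{lk}\,\pi_l\otimes\pi_l$. Since $r_k\ge1/K$, the law of $(x,a)$ is at most $K$ times the law of $X_{[m]}$. The second term thus averages to at most $4K^7W_{lk}\Lambda_l$, and so does the third. Hence
$$
\Lambda_{k,l-1}\le\Lambda_{k,l}+8K^7W_{lk}\Lambda_l .
$$
Summing over $l=k+1,\dots,d$ and applying (7) proves the lemma. ∎

### B.5 Proof of Theorem 7

Iterating Lemma 6 gives
$$
\Lambda_k\le4K^2\sum_{m\ge0}(8K^7)^m\sum_{k=j_0\prec j_1\prec\dots\prec j_m}W_{j_1j_0}\cdots W_{j_mj_{m-1}}\,\psi_{j_m}.
$$
Choose the order uniformly at random. A fixed sequence of $m+1$ distinct indices is increasing with probability $1/(m+1)!$. All terms are nonnegative, so
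$$
\mathbb E_\prec\Lambda\le4K^2\exp(8K^7W^\top)\,\psi .
$$
Neither $\operatorname{Cov}(f,T)$ nor $\delta$ depends on the order. Averaging Lemma 5 gives the first inequality. The second holds because the row sums of $W^\top$ are at most $w$. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 8

Suppose that $\operatorname{err}(T_t)>\operatorname{err}(T)+\varepsilon$ for some tree $T$ of depth at most $D$. Refining a partition cannot increase the error of its majority labeling, so the same inequality holds for every $T_u$ with $u\le t$. Fix $u<t$. A subscript $Q$ denotes conditioning on a leaf $Q$ of $T_u$.

**Step 1: Excess error forces importance.** Put $a=\mathbb E_Qf$ and $b=\mathbb E_QT$. Then
$$
\mathbb P_Q(T\ne Y)=a(1-b)+b(1-a)-2\operatorname{Cov}_Q(f,T)\ge\min\{a,1-a\}-2\operatorname{Cov}_Q(f,T).
$$
Averaging over leaves gives $\sum_Q\mu(Q)\operatorname{Cov}_Q(f,T)>\varepsilon/2$. Theorem 7, applied in each leaf, yields
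$$
\sum_Q\mu(Q)\,\tau_Q\ge\eta:=\frac{\varepsilon}{2C_{1/2}D}. \tag{8}
$$

**Step 2: Importance forces gain.** By concavity of $\mathcal I(m)+m^2$, splitting $Q$ by $g$ has gain at least
$$
\mu(Q)\operatorname{Var}_Q(\mathbb E_Q[f\mid g])\ge4\mu(Q)\operatorname{Cov}_Q(f,g)^2. \tag{9}
$$
In each leaf, take the split provided by Lemma 2. The function $\chi^2$ is convex and nondecreasing. By (8) and Jensen's inequality, the gains of these splits sum to at least $4\chi(\eta)^2$. For a sufficiently large universal $C$, this is at least $2/L$. Some split therefore has gain at least $2/(Lu)$. The chosen split has gain at least $2/(Lu)-\xi\ge1/(Lu)$.

**Step 3: Summation.** The impurity starts at most one and remains nonnegative. Hence
$$
1\ge\frac1L\sum_{u=1}^{t-1}\frac1u>\frac{\log t}{L},
$$
which contradicts $t\ge e^L$. ∎

### C.2 Proof of Corollary 9

Within a cell $Q$, delete each test of $T$ whose outcome is determined by $Q$ and the earlier tests. By Lemma 4, both outcomes of each remaining test have conditional probability at least $b/K$. Let $h>0$ be the entropy of a Bernoulli$(b/K)$ variable. By the chain rule, the entropy of the leaf reached is at least $h$ times the expected depth. It is also at most $\log s$.

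The expected depth in every cell is thus at most $(\log s)/h$. Theorem 7 gives (8) with this quantity in place of $D$, and the rest of C.1 is unchanged. ∎

### C.3 Proof of Theorem 10

**Step 1: Adding weakly relevant features.** Take $m$, $f_0$ and the law from Proposition 3. Append $M=d-m$ uniform bits $v_1,\dots,v_M$, independent of each other and of the original features. This leaves the Dobrushin coefficient unchanged. Define
$$
h(v)=\mathbb 1\Bigl\{\sum_jv_j\ge3M/4\Bigr\},\qquad f(x,v)=1-\{1-f_0(x)\}\{1-h(v)\}.
$$
The function $f$ is nondecreasing. A tree of depth $D=m$ computes $f_0$. By Hoeffding's inequality, $\operatorname{opt}_D\le\mathbb Eh\le e^{-M/8}\le e^{-d/10}$ for large $d$.

**Step 2: The greedy choices.** Call a cell *shallow* if it fixes no original feature and fewer than $M/8$ appended bits. In a shallow cell $Q$, the function $h$ is nonconstant, nondecreasing and symmetric in the free bits. For every original feature $X_i$ and every free bit $v_j$, independence gives
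$$
\operatorname{Cov}_Q(f,X_i)=(1-\mathbb E_Qh)\operatorname{Cov}(f_0,X_i)=0,\qquad
\operatorname{Cov}_Q(f,v_j)=(1-\mathbb Ef_0)\operatorname{Cov}_Q(h,v_j)>0 .
$$
A split with zero covariance has zero gain. By (9), one with nonzero covariance has positive gain. So whenever the algorithm splits a shallow cell, it uses a free appended bit.

**Step 3: The error.** By Step 2, every leaf is shallow or has probability at most $2^{-M/8}$. If $t\le2^{d/10}$, the leaves that are not shallow have total probability at most $2^{d/10-M/8}=o(1)$. In a shallow leaf,
$$
\mathbb E_Qh\le\mathbb P\{\operatorname{Bin}(M,\tfrac12)\ge5M/8\}\le e^{-M/32},
$$
so $|\mathbb E_Qf-\frac12|\le0.001+e^{-M/32}$. Any labeling of the leaves therefore has error at least $0.499-o(1)$. ∎

### C.4 Proof of Corollary 11

Consider the events $\{X\in Q,\ Y=y\}$, where $Q$ is an intersection of at most $t$ axis-parallel half-spaces. They induce at most $\Pi=2\{2d(2n+1)\}^t$ subsets of any $2n$ points. By Vapnik and Chervonenkis (1971), if $n\zeta^2\ge2$, their empirical and true probabilities all differ by at most $\zeta$, except with probability $4\Pi e^{-n\zeta^2/8}$. Take $\zeta=1/(48t^2)$. For a large enough $C'$, the assumed sample size makes the exceptional probability at most $\beta$.

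A cell whose two labels have masses $a$ and $b$ contributes $4ab/(a+b)$ to the Gini impurity. This expression is $4$-Lipschitz in each argument. Every candidate gain is thus estimated within $24\zeta$. The empirical choice is therefore greedy for the true law with tolerance $48\zeta=t^{-2}\le1/(Lt)$.

By Theorem 8, the resulting partition has error at most $\operatorname{opt}_D+\varepsilon$ under its true majority labels. Using empirical labels adds at most $2t\zeta\le1/t\le\varepsilon$. ∎
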